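# Treatment Effects under Positive Selection with Many Targeting Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Salanié (2026) use positive selection to bound complier treatment effects in models with three treatments. In larger models their restrictions are bilinear in exponentially many unknown group shares and means. We solve this problem for any number of treatments and targeting instruments, when groups that take a treatment at more instrument values have higher mean outcomes under it. The sharp joint identified set for all margin-specific effects and population means is an explicit polyhedron. It depends on one ceiling per treatment, given by a linear program of linear size. The complier bounds have a closed form with up to four targeted treatments, and that formula can fail to be sharp with five. We also characterize the effects on every elemental response group. For arbitrary lists of positive selection restrictions, the problem is NP-hard.

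## Introduction

When a treatment takes several unordered values, an instrument that encourages one of them draws people from each of the others. The effects on these separate margins are generally not point-identified, even in a randomized experiment. The difficulty is central to the work of Kline and Walters (2016) on preschools and of Kirkeboen, Leuven and Mogstad (2016) on fields of study.

Lee and Salanié (2026, hereafter LS), building on Heckman and Pinto (2018), study it under *universal targeting*: each active instrument value raises the appeal of one treatment and leaves the others unchanged. They derive the identifying equations for any number of treatments. They then add *positive selection*, which ranks the mean outcomes of response groups, and obtain one-sided bounds in the $2\times3$ and $3\times3$ models (their Propositions 7 and 10). They stop at these models because the equations are bilinear in group shares and group means (their Section 3.1). In both of their bounds, the groups being ranked have identified shares. With three or more targeted treatments, the shares of the elemental groups are generally not identified.

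This paper gives a general characterization. We take the principle by which LS motivate their Assumption 6, that a group which takes a treatment at more instrument values does better under it on average, and apply it to all elemental groups. With $K$ targeted treatments there are more than $2^K$ such groups. We obtain four results.

1. Theorem 1 gives the sharp joint identified set for all margin-specific effects and all population means, and the sharp testable implications. It needs one linear program with at most $K+3$ variables per treatment. The bounds on margin-specific effects are two-sided even when outcomes are unbounded. The two results of LS are special cases.
2. Proposition 1 shows that for $K\le4$ these bounds depend on the ranking only through a minimum of identified means. Example 1 shows that this fails for $K=5$.
3. Theorem 2 covers each elemental group, whose share need not be identified. Only three continuous parameters enter nonlinearly, whatever $K$ is.
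4. Proposition 2 shows that checking an arbitrary list of positive selection restrictions against the data is NP-hard. Some structure on the ranking is therefore needed.

The key step is a compression argument. Any ranked population can be replaced, without changing the observed moments, by one built from three mean values. The integer at which its classes meet is identified from the data, which makes the problem linear.

The closest recent work does not cover such rankings. Bai, Huang and Tabord-Meehan (2026) derive the sharp testable implications of encouragement designs, and bounds on substitution patterns. We borrow their device of building the latent distribution one default choice at a time. Bai et al. (2026) treat general restrictions on the support of response types through linear systems with one unknown per type. Semenova, Khandamiryan and Korobka (2026) bound effects on strata with unidentified shares by fractional programming. Positive selection differs because it compares two ratios with unknown denominators, so it is not linear in the latent distribution. Kamat, Norris and Pecenco (2023) compute bounds under a semiparametric restriction on the unobservables, which we do not impose.

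For binary treatments, rankings of group means go back to Manski and Pepper (2000), Zhang and Rubin (2003), and Huber, Laffers and Mellace (2017). Our construction also uses Bernoulli vectors whose sum takes two adjacent values, which are familiar from work on minimal convex sums (Fontana and Semeraro, 2024).

Section 1 sets up the model and Section 2 describes its response groups. Section 3 states the results. All proofs are in the Appendix.

## 1. The Framework

The set of treatments $\mathcal T$ is finite, contains $0$, and has at least three elements. The targeted treatments are $\mathcal T^*=\{1,\dots,K\}\subset\mathcal T$, with $K\ge1$. The instrument takes values in $\mathcal Z=\{0\}\cup\mathcal T^*$. Several non-targeting values would induce the same choices, so we pool them into $z=0$.

**Assumption 1 (Universal targeting).** Potential treatments are
$$T_i(z)=\arg\max_{t\in\mathcal T}\big(u_{it}+\delta_t\mathbf 1(z=t)\big),$$
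where $\delta_t>0$ for $t\in\mathcal T^*$ and $\delta_t=0$ otherwise. The vector $u_i$ is continuously distributed and independent of $Z_i$.

LS also require $u_i$ to have full support. We allow response groups to be empty, and Theorem 1 covers both versions.

An *elemental group* collects the observations that share the map $z\mapsto T_i(z)$. A *composite group* restricts each $T_i(z)$ to a given subset of $\mathcal T$.

**Assumption 2 (Valid instruments).** We observe $T_i=T_i(Z_i)$ and $Y_i=Y_i(T_i)$. Potential outcomes are integrable and lie between known bounds $\underline y$ and $\bar y$, either of which may be infinite. For each elemental group $C$ and each $t$, the mean $m_C(t)=\mathbb E[Y_i(t)\mid i\in C,Z_i=z]$ does not depend on $z$.

As in LS, the *data* are the moments
$$P(t|z)=\Pr(T_i=t\mid Z_i=z),\qquad \bar E_z(t)=\mathbb E[Y_i\mathbf 1(T_i=t)\mid Z_i=z].$$
A parameter value belongs to the *identified set* if it arises in some model that satisfies the assumptions and reproduces these moments.

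When the outcome is binary, with $\underline y=0$ and $\bar y=1$, the moments determine the law of $(Y_i,T_i)$ given $Z_i$. Our results are then sharp relative to the full distribution, under either mean independence or full independence.

## 2. Targeting

### 2.1 Response Groups

By Proposition 3 of LS, the elemental groups are the sets $C(A,s)$. Here $s=T_i(0)$ is the *default*, and $A\subset\mathcal T^*$ contains $s$ if $s$ is targeted. Members choose $z$ when $z\in A$ and choose $s$ otherwise.

The group $C(A,s)$ is generated by the nonempty open set on which

- $u_t<u_s$ for $t\ne s$;
- $u_t+\delta_t>u_s$ for $t\in A$;
- $u_t+\delta_t<u_s$ for $t\in\mathcal T^*\setminus A$.

Hence Assumption 1 permits any group probabilities, and full support permits any positive ones.

Relative to a treatment $t$, there are three kinds of observations. *Incumbents* have default $t$. *Compliers* take $t$ only when $z=t$, and exist only if $t$ is targeted. *Never-takers* do not take $t$ at any $z$. Let $n_t$ be the mean of $Y_i(t)$ among never-takers.

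For $t\in\mathcal T^*$, the compliers split into the *switcher groups*
$$S_{st}=\{i:T_i(0)=s,\ T_i(t)=t\},\qquad s\ne t.$$
The law of iterated expectations identifies
$$\pi_{st}=\Pr(S_{st})=P(s|0)-P(s|t),\qquad a_{st}=\mathbb E[Y_i(s)\mid S_{st}]=\frac{\bar E_0(s)-\bar E_t(s)}{\pi_{st}}.$$
It also identifies the share and the mean of $Y_i(t)$ for all compliers together:
$$\pi_t=\sum_{s\ne t}\pi_{st}=P(t|t)-P(t|0),\qquad \bar m_t=\frac{\bar E_t(t)-\bar E_0(t)}{\pi_t}.$$
The unknowns are $m_{st}=\mathbb E[Y_i(t)\mid S_{st}]$. They determine the margin-specific local average treatment effects $L_{st}=m_{st}-a_{st}$.

### 2.2 Incumbents

Let $J_t=\mathcal T^*\setminus\{t\}$ and $d_t=|J_t|$. We use vectors $x$ indexed by $\{0\}\cup J_t$ and write $|x|=\sum_{z\in J_t}x_z$. Define the cones
$$Q=\{x:x_0\ge0,\ 0\le x_z\le x_0\text{ for }z\in J_t\},$$
$$Q^{\le k}=\{x\in Q:|x|\le kx_0\},\qquad Q^{\ge k}=\{x\in Q:|x|\ge kx_0\}.$$

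The *pattern* of an incumbent group is the vector $D$ with $D_z=\mathbf 1(T_i(z)=t)$. Incumbent groups correspond one-to-one to the $2^{d_t}$ binary vectors with $D_0=1$. We call $|D|$ the *count*: it is the number of rival encouragements that the group resists.

Stack the data as $P^t=(P(t|z))_z$ and $\bar E^t=(\bar E_z(t))_z$, for $z\in\{0\}\cup J_t$. Only incumbents take $t$ at these instrument values. Summing over incumbent groups gives
$$P^t=\sum_C\Pr(C)\,D_C,\qquad \bar E^t=\sum_C\Pr(C)\,m_C(t)\,D_C. \tag{2.1}$$
Finally, let
$$W^t=\begin{cases}\bar yP^t-\bar E^t&\text{if }\bar y<\infty,\\ P^t&\text{if }\bar y=\infty.\end{cases}$$

We assume throughout that the data are *regular*: they are compatible with Assumptions 1 and 2, and every $P^t$ and $W^t$ is interior to its cone $Q$. This says that each rival encouragement moves some incumbents but not all, and that neither set has mean outcome exactly $\bar y$. When $d_t=0$, it says that incumbents exist and have mean below $\bar y$.

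## 3. Identification

### 3.1 Positive Selection for Any Number of Treatments

Let $N_C(t)$ be the number of instrument values at which group $C$ takes $t$. The analyst chooses a set $\mathcal T^+\subset\mathcal T$ of treatments for which ranking is credible. It may be empty.

**Assumption 3 (Positive selection).** For $t\in\mathcal T^+$ and elemental groups $C,C'$ of positive probability, $N_C(t)<N_{C'}(t)$ implies $m_C(t)\le m_{C'}(t)$.

Never-takers thus rank below compliers, compliers rank below incumbents, and incumbents are ranked by their count. Groups with the same $N_C(t)$ are not compared.

**Definition 1 (Ceiling).** Let $k_t=\lfloor |W^t|/W^t_0\rfloor$. The *ceiling* of treatment $t$ is
$$c_t=\max_{c\in\mathbb R,\ \lambda\ge0,\ x\in Q}\Big\{c:\ \ \bar E^t-cP^t-x\in Q^{\ge k_t+1},\ \ \lambda W^t-x\in Q^{\le k_t}\Big\}, \tag{3.1}$$
with $c_t=-\infty$ if the constraints are infeasible.

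This is a linear program with $d_t+3$ variables. Its constraints imply $\bar E^t-cP^t\in Q$, so it is bounded.

To interpret it, take a binary outcome and $c=0$. Then $\bar E^t$ records successes and $W^t$ records failures. The program looks for a high-count class that always succeeds, a low-count class that always fails, and a middle class with common odds of success $\lambda$.

Let $\Theta$ be the set of vectors $((m_{st}),(n_t))$ whose coordinates lie between $\underline y$ and $\bar y$ and satisfy
$$\begin{aligned}
&\textstyle\sum_{s\ne t}\pi_{st}m_{st}=\pi_t\bar m_t&&\text{for }t\in\mathcal T^*,\\
&n_t\le m_{st}\le c_t&&\text{for }t\in\mathcal T^+\cap\mathcal T^*,\ s\ne t,\\
&n_t\le c_t&&\text{for }t\in\mathcal T^+\setminus\mathcal T^*.
\end{aligned}$$

**Theorem 1 (The identified set).** *Under Assumptions 1–3, the identified set for $((m_{st}),(n_t))$ is contained in $\Theta$. Moreover:*

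*(i) If $\bar y<\infty$, it equals $\Theta$. In particular, the data are compatible with Assumption 3 if and only if $\Theta\ne\emptyset$.*

*(ii) If $\bar y=\infty$, it contains every point of $\Theta$ at which the inequalities involving the ceilings are strict.*

*(iii) For any $\bar y$, with or without full support, it is either empty or dense in $\Theta$.*

**Corollary 1 (Sharp bounds).** *Suppose that the identified set is nonempty. For $t\in\mathcal T^+\cap\mathcal T^*$ and $s\ne t$, the sharp bounds on $L_{st}$ are*
$$\max\Big\{\underline y,\ c_t-\frac{\pi_t}{\pi_{st}}(c_t-\bar m_t)\Big\}-a_{st}\ \le\ L_{st}\ \le\ \min\Big\{c_t,\ \underline y+\frac{\pi_t}{\pi_{st}}(\bar m_t-\underline y)\Big\}-a_{st}.$$
*If $\underline y=-\infty$, the maximum reduces to its second term and the minimum to its first.*

*For $t\in\mathcal T^+$, the sharp bounds on population means follow from*
$$\mathbb E[Y_i(t)]=\begin{cases}\bar E_t(t)+(1-P(t|t))\,n_t,\quad \underline y\le n_t\le\bar m_t,&t\in\mathcal T^*,\\ \bar E_0(t)+(1-P(t|0))\,n_t,\quad \underline y\le n_t\le c_t,&t\notin\mathcal T^*.\end{cases}$$
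*These means vary independently across treatments.*

### 3.2 When Does the Ceiling Have a Closed Form?

Let $\hat c_t$ be the smallest identified mean among incumbents who stay or leave under a rival encouragement:
$$\hat c_t=\max\{c:\bar E^t-cP^t\in Q\}=\min_{z\in J_t}\min\Big\{\frac{\bar E_z(t)}{P(t|z)},\ a_{tz}\Big\}.$$
For $d_t=0$, it is $\bar E_0(t)/P(t|0)$. Clearly $c_t\le\hat c_t$.

**Proposition 1 (Closed form).** *If (3.1) is feasible, then $c_t=\hat c_t$ whenever $d_t\le3$ or $k_t\in\{0,d_t-1\}$. In particular, the bounds on $L_{st}$ in Corollary 1 hold with $c_t=\hat c_t$ whenever $K\le4$.*

Consider the weaker assumption that ranks two groups only when their sets $\{z:T_i(z)=t\}$ are strictly nested. It still implies the inequalities defining $\Theta$, with $\hat c_t$ in place of $c_t$. So if the data are compatible with Assumption 3 and Proposition 1 applies, our bounds are also sharp under that weaker assumption.

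The threshold in Proposition 1 cannot be raised.

**Example 1 (Five targeted treatments).** Let $K=5$ and $t=5$, with a binary outcome and
$$P^t=\tfrac1{300}(30,9,9,21,9),\qquad \bar E^t=\tfrac1{300}(20,7,7,14,5).$$
Then $W^t=\frac1{300}(10,2,2,7,4)$, $k_t=1$ and $\hat c_t=5/9$. We claim that $c_t=1/2$.

The point $c=\lambda=\frac12$, $x=\frac1{600}(7,2,2,7,1)$ is feasible. For the converse, define
$$\ell'(v)=-3v_0+v_1+v_2+2v_3+3v_4,\qquad \ell(v)=\ell'(v)+v_0-v_3.$$
Then $\ell'\le0$ on $Q^{\le1}$, $\ell'(W^t)=0$, $\ell\ge\ell'$ on $Q$, and $\ell\ge0$ on $Q^{\ge2}$. Every feasible point therefore satisfies
$$\frac{3-6c}{300}=\ell(\bar E^t-cP^t)\ge\ell(x)\ge\ell'(x)=-\ell'(\lambda W^t-x)\ge0.$$

If $\bar m_t=1/2$, Theorem 1 point-identifies every $L_{st}$ for this $t$, whereas $\hat c_t$ only yields intervals. $\square$

### 3.3 The Binary Instrument and $3\times3$ Models

Let outcomes be unbounded, as in LS. Since Theorem 1 describes a joint set, further restrictions on the $m_{st}$ can be imposed by intersection.

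In the $2\times3$ model, take $\mathcal T^+=\emptyset$ and add $m_{01}\le m_{21}$. This gives the half-line of LS Proposition 7. Taking $\mathcal T^+=\{1\}$ adds $m_{21}\le\bar E_0(1)/P(1|0)$, which cuts the half-line to a segment.

Now let $\mathcal T=\mathcal Z$. For $K=2$, Assumption 6 of LS is $m_{21}\le a_{12}$, or $m_{12}\le a_{21}$, or both. For general $K$, take $\mathcal T^+=\emptyset$ and impose $m_{st}\le a_{ts}$ for all $s\in J_t$. The sharp bound is
$$L_{0t}\ge\frac{\pi_t\bar m_t-\sum_{s\in J_t}\pi_{st}a_{ts}}{\pi_{0t}}-a_{0t}.$$
For $K=2$ this is LS Proposition 10.

Assumption 3 is stronger than their Assumption 6. In the $3\times3$ model with $1\in\mathcal T^+$, it gives $c_1=a_{12}$. Their lower bound on $L_{01}$ remains sharp, and we gain the sharp upper bound $L_{01}\le a_{12}-a_{01}$. We also gain the testable implication $\bar m_1\le a_{12}\le\bar E_2(1)/P(1|2)$.

### 3.4 Elemental Groups

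Fix an elemental group $C=C(A,s)$. Let $D^*$ be its pattern as an incumbent of $s$, let $j=|D^*|$, and let $B=\{z\in J_s:D^*_z=1\}$. Define
$$Q_-=\Big\{x\in Q^{\le j}:\sum_{z\in B}x_z\le(j-1)x_0\Big\},\qquad Q_+=\Big\{x\in Q^{\ge j}:\sum_{z\in J_s\setminus B}x_z\ge x_0\Big\}.$$
The patterns in $Q_-$ are those other than $D^*$ with count at most $j$. The patterns in $Q_+$ are those other than $D^*$ with count at least $j$. Let $f_s=\bar m_s$ if $s$ is targeted, and $f_s=\underline y$ otherwise.

**Theorem 2 (Effects on an elemental group).** *Let Assumptions 1–3 hold with $\mathcal T^+=\mathcal T$, finite $\underline y$ and $\bar y$, and $\Theta\neq\emptyset$. The values $\Pr(C)=p>0$, $m_C(s)=m$ and $m_C(t)=m'_t$ for $t\in A\setminus\{s\}$ are jointly in the identified set if and only if both of the following hold.*

*(i) For each $t\in A\setminus\{s\}$,*
$$\underline y\le m'_t\le c_t\qquad\text{and}\qquad(\pi_t-p)\underline y\le\pi_t\bar m_t-pm'_t\le(\pi_t-p)c_t.$$

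*(ii) There exist*

- *numbers $h_-,h_+$ with $f_s\le h_-\le m\le h_+\le\bar y$,*
- *integers $0=j_0\le j_1\le\dots\le j_6=d_s$ with $j_3=j$,*
- *vectors $x^1,x^2,x^3\in Q_-$ and $x^4,x^5,x^6\in Q_+$ with $j_{r-1}x^r_0\le|x^r|\le j_rx^r_0$,*

*such that, for $(v_1,\dots,v_6)=(f_s,h_-,m,m,h_+,\bar y)$,*
$$P^s=pD^*+\sum_{r=1}^6x^r,\qquad \bar E^s=pmD^*+\sum_{r=1}^6v_rx^r.$$

Given $(m,h_-,h_+)$ and the four free integers, (ii) is a linear system in $O(K)$ unknowns. The theorem thus yields sharp bounds on the effect of any treatment that $C$ takes, relative to any other that it takes.

### 3.5 Other Forms of Positive Selection

One might hope for a tractable characterization that covers any inequalities between group means. Unless P = NP, there is none.

**Proposition 2 (Arbitrary rankings).** *Consider a list of inequalities $\mathbb E[Y_i(0)\mid C]\le\mathbb E[Y_i(0)\mid C']$ between composite groups, each void if one of its groups is null. Deciding whether the data are compatible with this list and Assumptions 1–2 is NP-hard, even for binary outcomes.*

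## Concluding Remarks

Ranking groups by how often they take a treatment imposes exponentially many restrictions on groups of unknown size. For margin-specific and population effects, all of their content is carried by one number per treatment.

Like the bounds of LS, ours use only conditional means. For non-binary outcomes, trimming arguments (Horowitz and Manski, 1995) can add information, and we have not characterized their sharp combination with Assumption 3. Inference also remains open. The integer $k_t$ must be estimated, and it jumps when $|W^t|/W^t_0$ crosses an integer.

## Appendix A. Proofs for Section 3

### A.1 Configurations

Fix a treatment $t$ and drop it from $P,\bar E,W,d,k$.

A *configuration* is a finite list of entries $(p,D,M)$, each with a weight $p>0$, a pattern $D$ and a value $M\le\bar y$. Patterns may repeat. The *moments* of a configuration are $(\sum pD,\sum pMD)$. It is *ordered* if $|D|<|D'|$ implies $M\le M'$.

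Merging the entries that share a pattern, and averaging their values, preserves the moments, the order, and any bounds on the values. By (2.1), the incumbents of any model form a configuration with moments $(P,\bar E)$. It is ordered if $t\in\mathcal T^+$.

We use the following fact. For integers $j_1\le j_2$, each $y\in Q$ with $j_1y_0\le|y|\le j_2y_0$ is a nonnegative combination of patterns with counts in $[j_1,j_2]$. The same holds within $Q_-$ and within $Q_+$. Indeed, on the section $y_0=1$ the constraints have integer bounds, and the coordinates can be ordered so that each row of the constraint matrix has consecutive ones. The matrix is then totally unimodular, so the vertices are binary (Schrijver, 1986, Chapter 19).

Writing $y$ in this way and giving all entries the same value produces a *class*. If several classes have nondecreasing values and successive count intervals, overlapping at most at endpoints, they form an ordered configuration.

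For a feasible point $(c,\lambda,x)$ of (3.1), write
$$V=\bar E-cP,\qquad x^+=V-x,\qquad x^-=\lambda W-x.$$

**Lemma 1.** *(i) If an ordered configuration has moments $(P,\bar E)$ and values at least $c$, then $c\le c_t$.*

*(ii) Let $(c,\lambda,x)$ be feasible, with $x$ interior to $Q$ if $\bar y=\infty$. Then some ordered configuration has moments $(P,\bar E)$ and values at least $c$.*

*Proof.* (i) Let $w(M)=\bar y-M$ if $\bar y<\infty$, and $w(M)=1$ otherwise. Then $W=\sum p\,w(M)D$. Since $|W|<(k+1)W_0$, some entry has count at most $k$. Let $h$ be the largest value among such entries. By the order, $h$ is *separating*: $M\le h$ when $|D|\le k$, and $M\ge h$ when $|D|\ge k+1$.

Suppose that $h<\bar y$. Put
$$\lambda=\frac{h-c}{w(h)},\qquad x=\sum p\,\min\{M-c,\ \lambda w(M)\}\,D\in Q. \tag{A.1}$$
The function $g(M)=M-c-\lambda w(M)$ is strictly increasing and vanishes at $h$. Hence
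$$x^+=\sum p\,\max\{g(M),0\}D\in Q^{\ge k+1},\qquad x^-=\sum p\,\max\{-g(M),0\}D\in Q^{\le k}.$$
So $(c,\lambda,x)$ is feasible. This argument works for any separating $h<\bar y$.

Suppose instead that $h=\bar y$. Every entry with $M<\bar y$ then has count at most $k$. Since $|W|\ge kW_0$, all these entries have count exactly $k$, and there is at least one of them. By the order, every entry has count at least $k$. Thus $|W|=kW_0$ and $V\in Q^{\ge k}$. Take $x=V$, and take $\lambda$ so large that $\lambda W-V\in Q$, which is possible because $W$ is interior. Then $x^+=0$ and $x^-\in Q^{\le k}$.

(ii) From $x=\lambda W-x^-$ we get $|x|\ge kx_0$. If $\bar y<\infty$, put $\Delta=\bar y-c$. Then $V+W=\Delta P$, so $\Delta>0$. Below, $\varepsilon>0$ is small.

*Case 1: $|x|\ge(k+1)x_0$ or $|x|=kx_0$.* There is an integer $j$ with $V\in Q^{\ge j}$ and $W\in Q^{\le j}$. Under the first condition, take $j=k+1$. Otherwise $x\ne0$, so $\lambda>0$ and $\lambda W=x+x^-\in Q^{\le k}$; take $j=k$. Use two classes:

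| Counts | Vector, value if $\bar y<\infty$ | Vector, value if $\bar y=\infty$ |
|---|---|---|
| $\le j$ | $W/\Delta,\ \ c$ | $P-\varepsilon V,\ \ c$ |
| $\ge j$ | $V/\Delta,\ \ \bar y$ | $\varepsilon V,\ \ c+1/\varepsilon$ |

*Case 2: $kx_0<|x|<(k+1)x_0$.* Then $\lambda>0$. Use three classes:

| Counts | Vector, value if $\bar y<\infty$ | Vector, value if $\bar y=\infty$ |
|---|---|---|
| $\le k$ | $\dfrac{x^-}{\lambda\Delta},\ \ c$ | $x^-/\lambda,\ \ c$ |
| $k,\ k+1$ | $\dfrac{(1+\lambda)x}{\lambda\Delta},\ \ c+\dfrac{\lambda\Delta}{1+\lambda}$ | $x/\lambda-\varepsilon x^+,\ \ c+\lambda$ |
| $\ge k+1$ | $x^+/\Delta,\ \ \bar y$ | $\varepsilon x^+,\ \ c+\lambda+1/\varepsilon$ |

Each vector lies in the cone for its counts. When $\bar y=\infty$, this uses that $P$ and $x$ are interior. In every column the vectors sum to $P$. Weighted by their values minus $c$, they sum to $V$. The moments are therefore $(P,\bar E)$. $\square$

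If $\bar y=\infty$ and $(c_t,\lambda,x)$ is optimal, then $(c_t-e,\lambda+e,x+eP)$ is feasible for every $e>0$, and $x+eP$ is interior. Lemma 1(ii) therefore applies to every $c<c_t$ when $\bar y=\infty$. It applies to $c_t$ itself when $\bar y<\infty$.

**Lemma 2 (Full support).** *Suppose that some ordered configuration with moments $(P,\bar E)$ uses every pattern. Then for each $c<c_t$, some such configuration uses every pattern and has values at least $c$.*

*Proof.* Merge repeated patterns. If $d\le1$, the moments determine the merged configuration, and Lemma 1 gives the claim. If all values are equal, $c_t$ is at most their common value and the claim is immediate. So assume that $d\ge2$ and that the values are not all equal.

*Step 1: a feasible point with one slack constraint.* The case $h=\bar y$ in Lemma 1(i) cannot occur. It would force $k=0$, since the pattern of count $0$ is used, and then $|W|=0$, contradicting regularity. So the midpoint $h$ of the interval of separating values is below $\bar y$.

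The pattern of count $0$ has the lowest value and the pattern of count $d$ has the highest. At least one of the following holds:

- (a) $k\ge1$ and the lowest value is below $h$;
- (b) $k+1<d$ and the highest value is above $h$.

Indeed, (b) holds if $k=0$ and (a) holds if $k=d-1$. For other $k$, one of them holds because the values are not all equal.

Apply (A.1) with this $h$ and a floor $c$ strictly below all values. Then $x$ is a positive multiple of $W$ plus an element of $Q$, so it is interior. Also $|x^-|<kx^-_0$ under (a), and $|x^+|>(k+1)x^+_0$ under (b).

*Step 2: a strictly feasible point.* Under (a), raise $\lambda$ slightly, which makes $x^-$ interior to $Q^{\le k}$. Then subtract from $x$ a sufficiently small vector in the relative interior of $Q^{\ge k+1}$.

Under (b), replace $(\lambda,x)$ by $(\lambda-\varepsilon,x-\varepsilon W)$, which makes $x^+$ interior to $Q^{\ge k+1}$. Then subtract from $x$ a sufficiently small vector in the relative interior of $Q^{\le k}$.

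Either way, we obtain a feasible point at which $x$, $x^+$ and $x^-$ lie in the relative interiors of their cones. Convex combinations with an optimal point keep this property, and their objective values approach $c_t$.

*Step 3: all patterns are used.* At such a point $|x|>kx_0$. For $k=0$ this holds because $x$ is interior, and for $k\ge1$ because $x^-$ is. If $|x|\ge(k+1)x_0$, then $k+1<d$, so $V$ is interior to $Q^{\ge k+1}$ and $W$ is interior to $Q^{\le k+1}$.

In both cases of Lemma 1(ii), each class vector thus lies in the relative interior of its cone. It is then a strictly positive combination of all patterns with the permitted counts. $\square$

### A.2 Proof of Theorem 1 and Corollary 1

Take a model that satisfies Assumptions 1–3. The adding-up equations and the outcome bounds are immediate. For $t\in\mathcal T^+$, let $c$ be the smallest mean of $Y_i(t)$ among incumbent groups of positive probability. Assumption 3 gives $n_t\le m_{st}\le c$ if $t$ is targeted, and $n_t\le c$ otherwise. Lemma 1(i) gives $c\le c_t$. So the parameter lies in $\Theta$.

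Conversely, take a point of $\Theta$, with strict ceiling inequalities if $\bar y=\infty$. For each $t\in\mathcal T^+$, Lemma 1(ii) provides an ordered configuration with moments $(P^t,\bar E^t)$ whose values are at least $n_t$ and all the $m_{st}$. For $t\notin\mathcal T^+$, take the configuration from any model that satisfies Assumptions 1–2 and reproduces the data. Merge repeated patterns.

The configuration for treatment $s$ assigns a probability and a mean $m_C(s)$ to each group $C=C(A,s)$. These probabilities sum to $\sum_sP(s|0)=1$. For $t\ne s$, set $m_C(t)=m_{st}$ if $t\in A$, and $m_C(t)=n_t$ otherwise.

Generate the groups from a random utility model, as in Section 2.1. Set potential outcomes equal to their group means, or draw them as Bernoulli variables if the outcome is binary. Draw $Z_i$ independently.

By (2.1), this model reproduces $P(t|z)$ and $\bar E_z(t)$ for $z\in\{0\}\cup J_t$. Hence $\Pr(S_{st})=\pi_{st}$. For targeted $t$, the two remaining moments are
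$$P(t|0)+\sum_{s\ne t}\pi_{st}=P(t|t),\qquad \bar E_0(t)+\sum_{s\ne t}\pi_{st}m_{st}=\bar E_t(t).$$
Assumption 3 holds by construction. This proves (i) and (ii).

For (iii), suppose that a compatible model exists. The set $\Theta$ is a product over treatments, and the construction above treats each treatment separately. For $t\notin\mathcal T^+$, use the configuration of the compatible model. For $t\in\mathcal T^+$ there are two cases.

- Suppose that $c_t>\bar m_t$ if $t$ is targeted, or $c_t>\underline y$ if it is not. By convexity, points with strict ceiling inequalities are dense in the factor for $t$. Lemma 1(ii) reaches them, and so does Lemma 2 under full support.
- Otherwise $c_t$ equals $\bar m_t$ or $\underline y$, respectively. The configuration of the compatible model already has values at least $c_t$, so it supports the whole factor.

Under full support, all these configurations use every pattern, so $u_i$ can be given full support. This proves (iii).

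Corollary 1 follows by projecting $\Theta$. The lowest $m_{st}$ sets the other switcher means to $c_t$, subject to $m_{st}\ge\underline y$. The highest sets them to $\underline y$, subject to $m_{st}\le c_t$. The largest $n_t$ for a targeted treatment obtains when all $m_{st}$ equal $\bar m_t$. $\square$

### A.3 Proof of Proposition 1

Let $V=\bar E-\hat c_tP\in Q$, and let $c$ be feasible in (3.1). Then $V$ equals $\rho(\bar E-cP)$ plus a multiple of $W$, where $\rho=1$ if $\bar y=\infty$ and $\rho=(\bar y-\hat c_t)/(\bar y-c)>0$ otherwise.

Rescale $W$ as $(1,b)$ and write $|W|=k+\omega$ with $0\le\omega<1$. We then have a representation
$$V=x^+-x^-+\mu W,\qquad x^+\in Q^{\ge k+1},\quad x^-\in Q^{\le k},\quad\mu\in\mathbb R. \tag{A.2}$$
It suffices to find such a representation in which $x=\mu W-x^-=V-x^+$ lies in $Q$, since this also forces $\mu\ge0$.

If $V\in Q^{\ge k+1}$, take $x^+=V$, $x^-=0$ and $\mu=0$. If $\omega=0$, which includes $d=0$, then (A.2) gives $V\in Q^{\ge k}$. Take $x^+=0$ and $x^-=\mu W-V$ with $\mu$ large.

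In the remaining case, add nonnegative multiples of $W$ to $x^+$ and $x^-$, adjusting $\mu$, until $|x^+|=(k+1)x_0^+$ and $|x^-|=kx_0^-$. Write $\alpha=x_0^+$ and $\eta=x_0^-$. Since $|V|<(k+1)V_0$,
$$0\le\eta<\mu(1-\omega). \tag{A.3}$$

*If $k=0$*, then $x^-=(\eta,0)$. So $0\le x_z=\mu b_z\le\mu\omega<\mu-\eta=x_0$, and $x\in Q$.

*If $k=d-1$*, all coordinates of $x^+$ equal $\alpha$. So $x_0-x_z=V_0-V_z\ge0$. It follows that $x_z\ge|x|-(d-1)x_0=\mu\omega>0$, and $x\in Q$.

*If $d=3$ and $k=1$*, put
$$\sigma_z=\alpha+\mu b_z-V_z=(\alpha-x_z^+)+x_z^-\ge0.$$
These numbers sum to $\alpha+\eta$. Since $V\in Q$,
$$\eta-\mu(1-b_z)\le\sigma_z\le\alpha+\mu b_z. \tag{A.4}$$
We look for $q_1,q_2,q_3$ that sum to $\eta$ and satisfy
$$\max\{0,\ \eta-\mu(1-b_z)\}\le q_z\le\min\{\sigma_z,\ \mu b_z\}.$$
Each interval is nonempty by (A.3) and (A.4). It remains to check the sums of the endpoints. For $I\subset J_t$, write $b(I)=\sum_{z\in I}b_z$, and similarly for $\sigma$.

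The lower endpoints sum to $|I|\eta-\mu(|I|-b(I))$ for some $I$. This is clearly at most $\eta$ if $|I|\le1$. If $|I|\ge2$, it is at most $\eta$ by (A.3), because $|I|-b(I)\ge(|I|-1)(1-\omega)$.

The upper endpoints sum to $\mu b(I)+\sigma(J_t\setminus I)$ for some $I$. For $|I|=0,1,2,3$, this takes the respective forms
$$\alpha+\eta,\qquad \alpha+\eta+\mu b_z-\sigma_z,\qquad \mu(1+\omega-b_z)+\sigma_z,\qquad \mu(1+\omega).$$
Each is at least $\eta$ by (A.3) and (A.4). So the $q_z$ exist.

Replace $x^-$ by $(\eta,q)$, and replace $x^+$ by the vector with $x_0^+=\alpha$ and $x_z^+=\alpha-(\sigma_z-q_z)$. The numbers $\sigma_z-q_z$ are nonnegative and sum to $\alpha$, so $x^+\in Q^{\ge2}$. Thus (A.2) still holds, and the bounds on $q$ give $x\in Q$.

These cases cover all $d\le3$. Finally, $d_t=K-1$ for a targeted treatment. $\square$

### A.4 Proof of Theorem 2

We first prove a version of the compression that needs no regularity.

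**Lemma 3.** *Take an ordered configuration with patterns in $Q_-$ and values in a finite interval $[y_1,y_2]$. It has the same moments as three classes in $Q_-$, possibly empty, with values $y_1\le h\le y_2$ and successive count intervals covering $[0,j]$. The same holds for $Q_+$, with intervals covering $[j,d_s]$.*

*Proof.* Let $(P',E')$ be the moments. Put $V'=E'-y_1P'$ and $W'=y_2P'-E'$. If $W'=0$, one class with value $y_2$ suffices. Otherwise let $k=\lfloor|W'|/W'_0\rfloor$, and let $h$ be the largest value among entries with count at most $k$.

Split each entry with $M<h$ between the values $y_1$ and $h$, keeping its pattern and its mean. Split each entry with $M>h$ between $h$ and $y_2$ in the same way. Collect the pieces sent to $y_1$, $h$ and $y_2$ into vectors $x^-$, $x$ and $x^+$, placing unsplit entries in $x$. Then $x^-\in Q^{\le k}$, $x^+\in Q^{\ge k+1}$, and
$$W'=(y_2-y_1)x^-+(y_2-h)x,\qquad V'=(h-y_1)x+(y_2-y_1)x^+.$$

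If $h<y_2$, the first equation and $|W'|\ge kW'_0$ give $|x|\ge kx_0$. If $h=y_2$, all counts are at least $k$, as in the proof of Lemma 1(i). So $|x|\ge kx_0$ in both cases.

If $|x|\le(k+1)x_0$, use the classes $x^-,x,x^+$ with cut points $k$ and $k+1$. When $k$ is the largest permitted count, $x^+=0$ and both cut points can be $k$.

Otherwise $V'\in Q^{\ge k+1}$ and $W'\in Q^{\le k+1}$. Give the value $y_1$ to $W'/(y_2-y_1)$ and the value $y_2$ to $V'/(y_2-y_1)$, with both cut points at $k+1$.

All these vectors are nonnegative combinations of the original patterns. They therefore lie in $Q_-$ or $Q_+$, as required. $\square$

*Necessity.* Every complier group of $t$ has a mean in $[\underline y,c_t]$, by Assumption 3 and Lemma 1(i). Applying this to $C$ and to the remaining compliers gives (i).

Every incumbent group of $s$ has a mean of at least $f_s$. Remove $C$ and divide the other incumbent groups in two. The first part contains those with count below $j$, and those with count $j$ and mean at most $m$. It has patterns in $Q_-$ and values in $[f_s,m]$. The second part has patterns in $Q_+$ and values in $[m,\bar y]$. Applying Lemma 3 to each part gives (ii).

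*Sufficiency.* The six classes in (ii), with the entry $(p,D^*,m)$ inserted between the third and the fourth, form an ordered configuration. Its moments are $(P^s,\bar E^s)$ and its values are at least $f_s$. No class uses $D^*$, so $C$ has probability $p$ and mean $m$.

For every treatment $t\ne s$, use Lemma 1(ii) at $c_t$. For $t\in A\setminus\{s\}$, give $C$ the mean $m'_t$, and give all other compliers of $t$ the common mean
$$\frac{\pi_t\bar m_t-pm'_t}{\pi_t-p}.$$
The denominator is positive because $p\le\pi_{st}<\pi_t$. The value lies in $[\underline y,c_t]$ by (i).

For every other targeted treatment $t$, give all compliers the mean $\bar m_t$. Give all never-takers the mean $\underline y$. The construction in A.2 then yields a model that satisfies Assumptions 1–3 and reproduces the data. $\square$

### A.5 Proof of Proposition 2

We reduce from Set Splitting, which is NP-complete (Garey and Johnson, 1979, problem SP4). Given subsets $F$ of $\{1,\dots,K-1\}$, it asks for a two-coloring under which no $F$ is monochromatic.

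Let $\mathcal T=\mathcal Z$ and $\varepsilon=1/(4(K+1))$. For treatment $0$, set
$$P^0=\varepsilon(4,2,\dots,2,3),\qquad \bar E^0=\varepsilon(2,1,\dots,1,2).$$
For $s\ge1$, set $P^s=\varepsilon(4,2,\dots,2)$, let all outcomes under $s$ be zero, and determine $P(s|s)$ by adding up. The group $S_{0K}$ then has probability $\varepsilon$, and its mean of $Y_i(0)$ is zero.

For each $F$, consider two composite groups with default $0$. The first takes $0$ at every $z\in F$. The second takes $z$ at every $z\in F$. Require the mean of $Y_i(0)$ in each of them to be at most its mean in $S_{0K}$.

Suppose that a compatible model exists. Incumbents of $0$ with $Y_i(0)=1$ have positive probability, and almost none of them belongs to these groups. Hence one of their patterns is a coloring that splits every $F$.

Conversely, take such a coloring. Put mass $\varepsilon$ on it and mass $\varepsilon$ on its complement, both with $D_K=1$ and $Y_i(0)=1$. Spread a further mass $2\varepsilon$ uniformly over all patterns, with $Y_i(0)=0$. For each other default, spread its mass uniformly over its patterns. This model reproduces the data and satisfies every inequality in the list. $\square$
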